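# The LRU Hit Ratio Limit for Multi-Turn Conversations: From Eviction Times to One Law of Large Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-turn large language model (LLM) serving, growing conversations compete for a finite cache, and the hit ratio is the fraction of requested blocks found there. Gao, Simchi-Levi, and Yao (2026) studied a model in which conversations arrive as a Poisson process whose rate is proportional to the capacity. They proved that the hit ratio of the least-recently-used (LRU) policy converges to an explicit limit. Their proof uses a functional law of large numbers, a limit theorem for the eviction time, and a truncation of the turn index. We prove the full theorem in about a page, with none of these steps. A returning conversation hits exactly when its own size plus a sum of independent, identically distributed (i.i.d.) variables fits in the cache, so the strong law decides each hit. The proof needs only that conversations are i.i.d., never shrink, request finitely many blocks in expectation, and have interarrival times with no atom at the limiting time-to-live. The original assumptions imply these conditions. For atomless interarrival times, the same proof covers mixed workflows, workflow quotas, and block-level eviction. Under the original single-workflow assumptions, we also bound the error by $O(N^{-1/2})$ at capacity $N$.

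*Keywords:* LLM serving, LRU caching, hit ratio, mean-field limit.

## 1. Introduction

On November 16, 2026, six mainstream LLMs each cost at least 90% less per input token when the token was served from the cache (Gao et al. 2026, Table 1). The hit ratio measures how much of the input earns this discount. Gao et al. determined its large-cache limit under LRU in their multi-turn conversation model (MCM). In this paper, we give a short and self-contained proof of their theorem.

### 1.1. The Importance of the Mean-Field Hit Ratio

In the MCM, a cache of $N$ key-value (KV) blocks serves conversations that arrive at Poisson rate $N\lambda$. Each turn requests the whole history of its conversation, called its *session*, and then enlarges it. The interarrival times (IATs) between turns are i.i.d. with distribution function $F$.

Let $b$ be the mean final session size, $a^{\mathrm{cum}}$ the mean number of blocks that a conversation requests, and $a^{\mathrm{reu}}=a^{\mathrm{cum}}-b$. Theorem 1 of Gao et al. states that the LRU hit ratio satisfies

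$$
h^{(N)}\to\frac{a^{\mathrm{reu}}}{a^{\mathrm{cum}}}\,F(t^{\mathrm{MF}}),
\qquad\text{where}\qquad
\lambda b\,t^{\mathrm{MF}}+\lambda a^{\mathrm{reu}}\int_0^{t^{\mathrm{MF}}}(1-F(u))\,du=1. \tag{1}
$$

It assumes that $F$ is Lipschitz with finite mean, that the final session size has an exponential moment, and that the turn count, size increments, and IATs are mutually independent. Their hit ratio estimator and their quota policy are both built on (1).

### 1.2. Hit Ratio Characterization without Eviction Times

The number $t^{\mathrm{MF}}$ is the limiting time-to-live (TTL) of an idle session. The original proof, which is the only one we know, follows this interpretation. It shows that the amount of data overtaking a tagged session converges as a process, deduces that the eviction time converges, and transfers this to the hit ratio. This takes two propositions and nine lemmas.

> *Research question 1: Can the limit (1) be proved without analyzing the eviction time?*

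It can, because the hit ratio depends only on whether a session is present when its conversation returns. We fix the entire tagged conversation, so that its idle periods become finitely many deterministic windows. We then split the other traffic into $N$ independent streams of rate $\lambda$. The load in each window is a sum of $N$ i.i.d. terms. Counting every conversation at its *last* turn in the window gives their mean in one step. Table 1 compares the two proofs.

**Table 1.** The steps of the original proof and their replacements. Both proofs tag a conversation in the same standard way.

| Gao et al. (2026, Appendix A) | This paper (Appendix A) |
|---|---|
| Separate means for old and new blocks, then their sum | One count by last turns |
| Variance bound, time grid, uniform convergence | The strong law in a fixed window |
| Session tail bound, convergence of the eviction time, hit ratio in terms of that time | A deterministic hit rule |
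| Truncation of turns, Lipschitz and Cauchy–Schwarz estimates, tail workload bound | Dominated convergence |

### 1.3. Hit Ratio Optimization by the Same Argument

Gao et al. also treat mixtures of workflows. They introduce workflow-aware quota LRU (WAQ-LRU), which gives each workflow its own part of the cache, and a practical model in which blocks are evicted one at a time.

> *Research question 2: Does the short proof also give these results?*

It does. Each variant changes only the mean of the i.i.d. terms and the threshold with which their sum is compared.

### 1.4. Main Contributions

1. ***A Short Proof of the Full Theorem.*** We prove (1) from two elementary lemmas, using no result of Gao et al. The argument applies to any Poisson stream of i.i.d. conversations with nondecreasing sessions, finite $a^{\mathrm{cum}}$, and no IAT atom at $t^{\mathrm{MF}}$ (Theorem 1). Turn counts, sizes, and IATs may depend on one another.

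2. ***Mixed Workflows, Quotas, and Block-Level Eviction.*** When every workflow has finite $a^{\mathrm{cum}}$ and atomless IATs, we obtain the hit ratio limits of these variants, and the weak dominance of optimal quotas over LRU in the limit (Theorems 2 and 3).

3. ***A Finite-Capacity Bound.*** Under the original single-workflow assumptions, the error in (1) is $O(N^{-1/2})$ (Proposition 1). This estimate is not used in the other proofs.

***Organization.*** Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the main theorem and its two lemmas. Section 5 gives the extensions, and Section 6 concludes. Appendix A is the complete proof of the main theorem. Appendices B and C prove the additional results.

### 1.5. Notation

We write $\mathbf 1\{\cdot\}$ for an indicator, $x\wedge y$ for $\min\{x,y\}$, and "a.s." for almost surely. All limits are taken as $N\to\infty$.

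## 2. Prior Work

### 2.1. Analytical Models for Multi-Turn LLM Serving

The MCM, formula (1), WAQ-LRU, and the practical model are due to Gao et al. (2026). So are the limits and the dominance result of Section 5, under their assumptions. Our contribution is the proof, together with the weaker hypotheses and the rate that it yields.

Valse and Jannesari (2026) use a TTL equation of this kind in a model where the hit rate feeds back on itself. The preprint *Prefix-Cache Thrashing* (2026, Lemma C.19) writes out an LRU hit rule for growing sessions in a system with reservations and queueing.

### 2.2. Previous Analyses of LRU and Hit Ratio

The approximation of LRU by a fixed TTL goes back to Fagin (1977) and Che et al. (2002). Leonardi and Torrisi (2017) justified it for shot-noise requests, and Jiang et al. (2018) for independent stationary ergodic requests.

The closest earlier argument is that of Olmos et al. (2018), for unit-size documents with Poisson arrivals and Cox request processes. They use the same scaling and tagging, and they also finish with the strong law and dominated convergence. Their route passes through the eviction time. They show that the count of distinct documents is an inhomogeneous Poisson process, derive an integral formula for the misses, and time-change the eviction time into a Gamma variable. With growing sessions this representation fails: the displacement is not Poisson, and its increments are in general dependent. Our proof needs only its mean.

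The other ideas we use are also classical. Lemma 1 is the stack-distance property of Mattson et al. (1970), for growing objects. Lemma 2 is a Poisson version of the relation between mean working-set size and interreference intervals of Denning and Schwartz (1972); see Denning and Slutz (1978) for unequal sizes. For independent references, Fricker et al. (2012, Section 4.3) approximate the hit probability at a given interrequest time by a step function of that time. Our proof shows that this step is exact in the MCM limit. Osogami (2010) defines a fluid limit of LRU by superposing replications of a system.

## 3. The Model

We state the MCM in the generality that the proof allows, and identify the original model as a special case.

### 3.1. The Multi-Turn Conversation Model

A conversation is described by a random *mark*

$$
\zeta=(M;\ R_1,\dots,R_M;\ W_1,\dots,W_{M-1}).
$$

Here $M\ge1$ is the finite number of turns, the integers $1\le R_1\le\dots\le R_M$ are the session sizes after each turn, and $W_j\in(0,\infty)$ is the IAT from turn $j$ to turn $j+1$. Since no turn follows the last one, we set

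$$
W_M:=\infty .
$$

A conversation starting at time $a$ takes turn $j$ at time $a+T_j$, where $T_j:=W_1+\dots+W_{j-1}$. Let $B:=R_M$ and

$$
b:=\mathbb E[B],\qquad
a^{\mathrm{cum}}:=\mathbb E\Big[\sum_{j=1}^{M}R_j\Big],\qquad
a^{\mathrm{reu}}:=\mathbb E\Big[\sum_{j=1}^{M-1}R_j\Big].
$$

We assume throughout that $a^{\mathrm{cum}}<\infty$.

***The Original Assumptions.*** Gao et al. impose the following conditions.

- **(O1)** $R_j=Z_1+\dots+Z_j$ for positive integers $Z_j$, and $\mathbb E[e^{\theta_0B}]<\infty$ for some $\theta_0>0$.
- **(O2)** The IATs are the first $M-1$ terms of an i.i.d. sequence with finite mean and an $L_F$-Lipschitz distribution function $F$.
- **(O3)** The turn count, the increment sequence, and the IAT sequence are mutually independent.

Under (O1) we have $M\le B$, so $a^{\mathrm{cum}}\le\mathbb E[B^2]<\infty$.

### 3.2. The Mean-Field Asymptotic Regime

A *stream of rate $\rho$* is a Poisson process of start times on $\mathbb R$ with rate $\rho$ and i.i.d. marks. Equivalently, it is a Poisson process $\Pi$ of pairs $x=(a,\zeta)$ with intensity $\nu(dx)=\rho\,da\,\mathbb P(d\zeta)$. System $N$ has capacity $N$ and is fed by a stream of rate $N\lambda$, where $\lambda>0$ and the mark law are fixed.

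Since $\mathbb E[M]\le a^{\mathrm{cum}}$, bounded intervals a.s. contain finitely many turns. Since the start times are Poisson and independent of the marks, distinct conversations a.s. have no simultaneous turns.

We use two textbook facts (Last and Penrose 2017, Chapters 3 and 4).

- *Superposition.* The union of $N$ independent streams of rate $\lambda$ is a stream of rate $N\lambda$.
- *The Mecke equation.* For measurable $f\ge0$,
$$
\mathbb E\sum_{x\in\Pi}f(x,\Pi\setminus\{x\})=\int\mathbb E[f(x,\Pi)]\,\nu(dx).
$$
When $f$ depends only on $x$, this is Campbell's formula.

### 3.3. The LRU Policy and the Hit Ratio

Whole-session LRU keeps the resident sessions in a list. A turn is a *hit* if its session is in the list when the turn arrives. Whether it hits or misses, the session then goes to the front at its new size. Sessions are removed from the back until the total size is at most the capacity.

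The stationary hit ratio is the mean number of blocks reused per conversation, divided by $a^{\mathrm{cum}}$. Apply the Mecke equation to the blocks reused by the conversations that start in $[0,1]$. By translation invariance, the mean per conversation equals the mean for one extra *tagged* conversation that starts at time $0$ and is independent of the stream. We call the stream its *background*. Thus

$$
h^{(N)}=\frac1{a^{\mathrm{cum}}}\,\mathbb E\Big[\sum_{j=1}^{M-1}R_j\,H^{(N)}_{j+1}\Big], \tag{2}
$$

where $H^{(N)}_{j+1}$ indicates that turn $j+1$ of the tagged conversation hits. Lemma 1 will show that these indicators do not depend on what the cache holds just before time $0$, so no initial state needs to be specified.

### 3.4. Background Displacement

**Definition 1 (Displacement in a Window).** For a set $\Pi$ of conversations and $s<u$, let $D_\Pi(s,u)$ be the total size, just before time $u$, of the sessions of $\Pi$ that take a turn in $(s,u)$.

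For example, a conversation with sizes $3,5,9$ contributes $5$ if its second turn falls in the window and its third comes later. The displacement does not depend on the cache, and it is additive over disjoint sets of conversations.

## 4. Mean-Field Asymptotics of a Single Workflow under LRU

We first state the main theorem and then its two ingredients. All three are proved in Appendix A.

**Definition 2 (Mean Displacement Curve and Mean-Field TTL).** Let

$$
d(t):=\lambda\,\mathbb E\Big[\sum_{j=1}^{M}R_j\,(t\wedge W_j)\Big],\quad t\ge0,
\qquad\text{and}\qquad t^{\mathrm{MF}}:=d^{-1}(1).
$$

Every term in the sum is nondecreasing in $t$, and the last one is $Bt$. Hence

$$
\lambda b\,(t-s)\le d(t)-d(s)\le\lambda a^{\mathrm{cum}}(t-s),\qquad 0\le s\le t. \tag{3}
$$

As $d(0)=0$, the curve $d$ is a continuous increasing bijection of $[0,\infty)$, and $t^{\mathrm{MF}}$ is well defined.

**Theorem 1 (Hit Ratio Convergence).** *Consider the model of Section 3, with $a^{\mathrm{cum}}<\infty$. Suppose that a.s. none of $W_1,\dots,W_{M-1}$ equals $t^{\mathrm{MF}}$. Then*

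$$
h^{(N)}\to h^\infty:=\frac1{a^{\mathrm{cum}}}\,\mathbb E\Big[\sum_{j=1}^{M-1}R_j\,\mathbf 1\{W_j<t^{\mathrm{MF}}\}\Big]. \tag{4}
$$

*In particular, (1) holds under (O1)–(O3).*

The first ingredient is deterministic.

**Lemma 1 (Hit Rule).** *In a whole-session LRU cache with capacity $K$ and background $\Pi$, turn $j+1$ of the tagged conversation hits if and only if*
$$
R_j+D_\Pi(T_j,T_{j+1})\le K .
$$

The second is a first-moment identity.

**Lemma 2 (Mean Displacement).** *If $\Pi$ is a stream of rate $\lambda$, then $\mathbb E[D_\Pi(s,u)]=d(u-s)$ for all $s<u$.*

The lemmas combine as follows. Given the tagged mark, the displacement during its $j$th idle period is a sum of $N$ i.i.d. variables with mean $d(W_j)$. For large $N$, the next turn therefore hits if $d(W_j)<1$ and misses if $d(W_j)>1$. Averaging over the tagged mark gives (4).

The original proof also gives a finite-$N$ bound. That bound has terms of order $\varepsilon$ and $1/(\varepsilon\sqrt N)$ for a free parameter $\varepsilon$, so its order is at best $N^{-1/4}$. Replacing the strong law by Chebyshev's inequality in our proof gives a better rate (Appendix C).

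**Proposition 1 (Finite-Capacity Error).** *Under (O1)–(O3), there is a constant $C$, independent of $N$, such that $|h^{(N)}-h^\infty|\le C/\sqrt N$ for all $N\ge1$.*

## 5. Hit Ratio Optimization for Mixed Workflows

Now system $N$ is fed by $J$ independent streams, called workflows. Workflow $c$ has rate $N\lambda_c>0$ and its own mark law, with expectation $\mathbb E_c$. Define $a_c^{\mathrm{cum}}$ and $d_c$ as before. Define $h_c^{(N)}$ by (2), with a tagged conversation from workflow $c$. The system-wide hit ratio is the average of the $h_c^{(N)}$ with weights proportional to $\lambda_ca_c^{\mathrm{cum}}$.

We call the IATs *atomless* if, for each workflow and each fixed $t$, a.s. none of $W_1,\dots,W_{M-1}$ equals $t$. This holds under (O2). Let

$$
g_c(t):=\mathbb E_c\Big[\sum_{j=1}^{M-1}R_j\,\mathbf 1\{W_j<t\}\Big].
$$

Under (O1)–(O3), we have $g_c(t)=a_c^{\mathrm{reu}}F_c(t)$.

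### 5.1. LRU and Workflow-Aware Quota LRU

Under LRU, all workflows share one list. For quotas $\alpha_c\ge0$ with $\sum_c\alpha_c=1$, WAQ-LRU gives workflow $c$ a separate LRU list of capacity $\lfloor\alpha_cN\rfloor$.

**Theorem 2 (Mixed-Workflow Hit Ratios).** *Suppose that every $a_c^{\mathrm{cum}}$ is finite and the IATs are atomless. Let $t^{\mathrm{MF}}$ solve $\sum_cd_c(t)=1$.*

1. *Under LRU, $h_c^{(N)}\to g_c(t^{\mathrm{MF}})/a_c^{\mathrm{cum}}$.*
2. *Under WAQ-LRU, $h_c^{(N)}\to g_c(d_c^{-1}(\alpha_c))/a_c^{\mathrm{cum}}$.*
3. *Some quota vector maximizes the limiting system-wide hit ratio of WAQ-LRU, and this maximum is at least the limit under LRU.*

This contains the hit ratio statements of Proposition 3 and Theorems 3 and 4 of Gao et al.

### 5.2. The Practical MCM and Block-Level Eviction

In the practical MCM, turn $j$ touches the first $Q_j:=R_j-1$ blocks of its conversation, together with one fresh tail block that is never touched again. These blocks go to the front of the list in order, with the first block foremost. Blocks are evicted one at a time from the back. Turn $j+1$ reuses the longest resident prefix of the $Q_j$ blocks, and the length of this prefix replaces $R_jH^{(N)}_{j+1}$ in (2).

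**Theorem 3 (Practical Hit Ratio Limits).** *Suppose that every $a_c^{\mathrm{cum}}$ is finite and the IATs are atomless. Then Theorem 2 holds for the practical MCM, with $d_c$ and $g_c$ replaced by*

$$
d_c^{\mathrm{prac}}(t):=\lambda_c\,\mathbb E_c\Big[\sum_{j=1}^{M}\big(t+Q_j\,(t\wedge W_j)\big)\Big],
\qquad
g_c^{\mathrm{prac}}(t):=\mathbb E_c\Big[\sum_{j=1}^{M-1}Q_j\,\mathbf 1\{W_j<t\}\Big].
$$

Suppose the IATs have a continuous distribution function $F_c$ and are independent of the turn count and sizes. With $a_c^{\mathrm{reu,hash}}:=\mathbb E_c\sum_{j<M}Q_j$, these functions become

$$
d_c^{\mathrm{prac}}(t)=\lambda_c\,\mathbb E_c[R_M+M-1]\,t+\lambda_ca_c^{\mathrm{reu,hash}}\int_0^t(1-F_c(u))\,du,
\qquad
g_c^{\mathrm{prac}}(t)=a_c^{\mathrm{reu,hash}}F_c(t).
$$

This gives Theorem 5 of Gao et al.

## 6. Conclusion

We proved the mean-field LRU hit ratio theorem for the MCM by testing each return of a fixed tagged conversation against a sum of i.i.d. variables. For Poisson streams of i.i.d. conversations with nondecreasing sessions, the proof needs only a finite mean workload and no IAT atom at the limiting TTL. The original exponential moment, Lipschitz condition, and independence within a conversation are not needed for convergence.

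The argument does use the additivity of displacement over conversations. This fails when different conversations share prefixes, an extension proposed by Gao et al. that we do not treat.

## Appendix A. Proof of the Main Result in Section 4

### A.1. Proof of Lemma 1

Turn $j$ puts the tagged session at the front of the list. While it stays resident, nothing in front of it is evicted. The sessions in front of it are therefore exactly the background sessions that have taken a turn since $T_j$, each at its current size.

An eviction round reaches the tagged session if and only if removing everything behind it is not enough, that is, if and only if these sizes plus $R_j$ exceed $K$. Sessions never shrink, so this sum is nondecreasing on $[T_j,T_{j+1})$. The tagged session thus survives if and only if the final value, $R_j+D_\Pi(T_j,T_{j+1})$, is at most $K$. ∎

### A.2. Proof of Lemma 2

Count each conversation at its last turn in $(s,u)$. Turn $k$ is that turn when it lies in the window and no further turn comes before $u$. With the convention $W_M=\infty$, this gives

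$$
D_\Pi(s,u)=\sum_{(a,\zeta)\in\Pi}\ \sum_{k=1}^{M}R_k\,\mathbf 1\{s<a+T_k<u\le a+T_k+W_k\},
$$

where $M,R_k,T_k,W_k$ are read from $\zeta$. For fixed $\zeta$ and $k$, the admissible start times $a$ form an interval of length $(u-s)\wedge W_k$. By Campbell's formula,

$$
\mathbb E[D_\Pi(s,u)]=\lambda\,\mathbb E\Big[\sum_{k=1}^MR_k\big((u-s)\wedge W_k\big)\Big]=d(u-s).\qquad∎
$$

### A.3. Proof of Theorem 1

Take independent streams $\Pi_1,\Pi_2,\dots$ of rate $\lambda$, and one tagged mark independent of them. By superposition, we may use $\Pi_1\cup\dots\cup\Pi_N$ as the background of system $N$.

Condition on the tagged mark and fix $j<M$. The variables $X_n:=D_{\Pi_n}(T_j,T_{j+1})$ are then i.i.d. and nonnegative, with finite mean $d(W_j)$ by Lemma 2. By Lemma 1 and the additivity of displacement,

$$
H^{(N)}_{j+1}=\mathbf 1\Big\{\frac{R_j+X_1+\dots+X_N}{N}\le1\Big\}. \tag{5}
$$

By the strong law of large numbers, the fraction converges a.s. to $d(W_j)$. For almost every tagged mark this limit differs from $1$, because $W_j\ne t^{\mathrm{MF}}$. Hence

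$$
H^{(N)}_{j+1}\to\mathbf 1\{d(W_j)<1\}=\mathbf 1\{W_j<t^{\mathrm{MF}}\}\qquad\text{a.s.}
$$

The sum in (2) has finitely many terms, so it converges a.s. to the sum in (4). It is bounded by $\sum_{j\le M}R_j$, whose mean is $a^{\mathrm{cum}}<\infty$. Dominated convergence proves (4).

Finally, assume (O1)–(O3). Then $a^{\mathrm{cum}}<\infty$, and given $(M,R_1,\dots,R_M)$, each $W_j$ with $j<M$ has the continuous distribution function $F$. So the hypothesis on the IATs holds, and conditioning on $(M,R_1,\dots,R_M)$ gives

$$
d(t)=\lambda bt+\lambda a^{\mathrm{reu}}\int_0^t(1-F(u))\,du,
\qquad
h^\infty=\frac{a^{\mathrm{reu}}}{a^{\mathrm{cum}}}F(t^{\mathrm{MF}}).
$$

This is (1). ∎

## Appendix B. Proofs of Results in Section 5

### B.1. Proof of Theorem 2

Repeat Section A.3 with a tagged mark from workflow $c$.

For part 1, let each $\Pi_n$ consist of independent streams of rates $\lambda_1,\dots,\lambda_J$, one for each workflow. Equation (5) is unchanged. By Lemma 2, $X_n$ now has mean $\sum_{c'}d_{c'}(W_j)$, so the hit indicator converges a.s. to $\mathbf 1\{W_j<t^{\mathrm{MF}}\}$.

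For part 2, let $\Pi_n$ be a workflow-$c$ stream of rate $\lambda_c$, and apply Lemma 1 with $K=\lfloor\alpha_cN\rfloor$. The fraction in (5) converges to $d_c(W_j)$, and the threshold $1$ becomes $K/N\to\alpha_c$. These two limits differ a.s. because the IATs are positive and atomless. The hit indicator therefore converges a.s. to $\mathbf 1\{W_j<d_c^{-1}(\alpha_c)\}$. Dominated convergence completes both parts.

For part 3, each $g_c$ is continuous, by dominated convergence and the absence of atoms. Each $d_c^{-1}$ is continuous by (3). The limiting system-wide hit ratio thus attains its maximum on the compact simplex of quotas. The quotas $\alpha_c=d_c(t^{\mathrm{MF}})$ are feasible and reproduce the limits in part 1. ∎

### B.2. Proof of Theorem 3

Let $K$ be the capacity of the tagged conversation's list. Let $D'$ be the number of distinct blocks touched during $(T_j,T_{j+1})$ by the background conversations that use this list.

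Turn $j$ puts tagged block $m\le Q_j$ in position $m$. While that block is resident, the blocks in front of it are the $m-1$ earlier tagged blocks and the distinct background blocks touched since $T_j$. As in Lemma 1, it survives if and only if $m+D'\le K$. The surviving blocks thus form a prefix, and the number reused is

$$
\sum_{m=1}^{Q_j}\mathbf 1\{m+D'\le K\}. \tag{6}
$$

To find the mean of $D'$ in a window of length $t$, count each block at its last touch. The tail block of a background turn $k$ is counted whenever that turn lies in the window, which happens for an interval of start times of length $t$. Its other $Q_k$ blocks are counted when it is the conversation's last turn in the window, which happens for an interval of length $t\wedge W_k$. By Campbell's formula, a workflow-$c$ stream of rate $\lambda_c$ contributes mean $d_c^{\mathrm{prac}}(t)$. This curve vanishes at $0$ and has slopes between $\lambda_c$ and $\lambda_ca_c^{\mathrm{cum}}$, so it is a continuous increasing bijection of $[0,\infty)$.

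Given the tagged mark, $D'$ is again a sum of $N$ i.i.d. terms. As in Section B.1, each indicator in (6) converges a.s. to $\mathbf 1\{W_j<t_c\}$. Here $t_c$ solves $\sum_{c'}d_{c'}^{\mathrm{prac}}(t)=1$ under LRU, and $d_c^{\mathrm{prac}}(t)=\alpha_c$ under WAQ-LRU. Since (6) is at most $R_j$, dominated convergence gives parts 1 and 2. The proof of part 3 is unchanged. ∎

## Appendix C. Proof of Proposition 1

Write $t_*:=t^{\mathrm{MF}}$ and $v:=\lambda\mathbb E[B^3]<\infty$. Let $D_N(w)$ be the displacement in $(0,w)$ of a stream of rate $N\lambda$. It is nondecreasing in $w$ and has mean $Nd(w)$.

We use the standard variance formula $\operatorname{Var}\sum_{x\in\Pi}\phi(x)=\int\phi^2\,d\nu$, valid for a Poisson process with intensity $\nu$ and integrable $\phi\ge0$. The contribution $\phi$ of one conversation to $D_N(w)$ is at most $B$. By Section A.2, its integral over the start time is at most $wMB\le wB^2$. Hence $\operatorname{Var}D_N(w)\le Nvw$.

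For a session size $r\ge1$, put

$$
e(r,w):=\big|\mathbb P(r+D_N(w)\le N)-\mathbf 1\{w<t_*\}\big|,
\qquad
\sigma:=\frac{r\sqrt{1+2vt_*}}{\lambda b\sqrt N}.
$$

By (3), $|d(w)-1|\ge\lambda b\,|w-t_*|$. For $w\le2t_*$ with $w\neq t_*$, Chebyshev's inequality therefore gives

$$
e(r,w)\le\mathbb P\big(|r+D_N(w)-Nd(w)|\ge N\lambda b\,|w-t_*|\big)
\le\frac{r^2+2Nvt_*}{N^2\lambda^2b^2(w-t_*)^2}
\le\frac{\sigma^2}{(w-t_*)^2}.
$$

For $w>2t_*$, monotonicity gives $e(r,w)\le e(r,2t_*)\le1\wedge(\sigma/t_*)^2\le\sigma/t_*$. The distribution $F$ has a density bounded by $L_F$, and $\int_{\mathbb R}\big(1\wedge(\sigma^2/x^2)\big)\,dx=4\sigma$. Thus

$$
\int e(r,w)\,dF(w)\le\Big(4L_F+\frac1{t_*}\Big)\sigma .
$$

By (2), Lemma 1, and translation invariance of the background,

$$
|h^{(N)}-h^\infty|\le\frac1{a^{\mathrm{cum}}}\,\mathbb E\Big[\sum_{j<M}R_j\,e(R_j,W_j)\Big].
$$

Condition on $(M,R_1,\dots,R_M)$, and use (O3) and $\sum_{j<M}R_j^2\le B^3$. This yields

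$$
|h^{(N)}-h^\infty|\le\frac{(4L_F+1/t_*)\sqrt{1+2vt_*}\;\mathbb E[B^3]}{\lambda b\,a^{\mathrm{cum}}}\cdot\frac1{\sqrt N}.\qquad∎
$$
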